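# A SHORT ROUTE TO PENOT'S GROWTH ESTIMATES

Claude

*Autonomous unpublished manuscript*

Let $f$ be a lower semicontinuous function on a Banach space, bounded below, whose subgradients have norm at least a nondecreasing function $\varphi$ of the distance to the minimizers. Penot deduced a growth estimate for $f$ when the subdifferential is variational. We prove his theorem in full, together with the sharper estimate given by the primitive of $\varphi$ when the subdifferential is reliable. The latter comes from subtracting one explicit function from $f$ and examining one almost minimal point. The same subtraction proves his deformation estimate for streams whose lower speed is finite outside a countable set of times, a proviso which cannot be dropped. The proofs are self-contained.

*Keywords:* conditioning, deformation, error bound, slope, subdifferential, well-posed problem.

*AMS subject classification:* 49J52, 90C30

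## 1 Introduction

This note concerns the passage from a lower bound on the derivative of a function to a lower bound on the function. In one variable the passage is an integration: if $f$ is of class $C^1$ and $f'\ge\varphi$ on $\mathbb R_+$, then $f(t)-f(0)\ge\Phi(t):=\int_0^t\varphi$. For a nonsmooth function on a Banach space there may be no suitable path along which to integrate.

Penot treats the question in section 9 of [7], which he designates as the main part of that paper. Let $f$ be lower semicontinuous (l.s.c.), with finite infimum $m$ and nonempty set of minimizers $S$. Suppose that the subgradients at each point $w\notin S$ within distance $r$ of $S$ have norm at least $\varphi(d(w,S))$, with $\varphi$ nondecreasing. His main theorem [7, Theorem 9.1] follows work of Zhang and Treiman [11] and of Cornejo, Jourani and Zălinescu [2]. It states that, for a variational subdifferential,

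$$f(x)-m\ \ge\ \sup_{0<c<1}(1-c)\,t\,\varphi(ct)\qquad\text{when } t:=d(x,S)\le r/2 .$$

The concrete case of a reliable subdifferential, that is, one with a weak fuzzy sum rule, is reached through Ekeland's principle and [7, Lemma 3.3]. The better bound $\Phi(t)$ appears in [7, Theorem 9.4], under the assumption that suitable descent curves exist. Its proof, which is only indicated there, passes through Zygmund's lemma and a deformation lemma.

Corvellec and Motreanu [3] and Azé and Corvellec [1] later obtained the integral bound in complete metric spaces without curves. They reduce the problem to the case of a constant $\varphi$ by constructing a new metric. Cuong and Kruger [4] derive related estimates from the constant case by a change of function.

Our argument needs no such reduction. If the integral bound fails at $x$, we subtract from $f$ a radial function $k$ centered at $x$, chosen so that $(f-k)(x)<m$. At an almost minimal point of $f-k$, the slope of $f$ is then smaller than the hypothesis allows. No second metric, chain rule, subdivision or deformation lemma is used, and $\varphi$ need not be continuous or positive. The weak form of Ekeland's principle that we need is proved in a few lines.

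The ingredients have predecessors. Comparison of functions through their global slopes is due to Thibault and Zagrodny [10]. The closest argument we know is that of Ivanov and Zlateva [6, Proposition 3], who apply Ekeland's principle to a difference of Lipschitzian functions, one of them truncated, and then pass to a limit. Proposition 3.3 below is a form of Zhong's weighted variational principle [12], and Suzuki [8] proved Zhong's coercivity theorem with a single use of Ekeland's principle and a possibly discontinuous weight. Our contribution is the choice of $k$, which provides boundedness, localization and a strict margin at once, and its use for both of Penot's methods.

One limit of the simplification should be stated plainly. When the subdifferential is only assumed to be variational, the almost minimal point is supplied by the hypothesis. Our proof of that case is Penot's own, written directly instead of by contradiction, and contains no new idea. Example 4.4 shows that its conclusion cannot be improved. The gain lies in the cases where the point has to be constructed: reliable subdifferentials, slopes and streams. The third method of [7, section 9], which uses a different hypothesis on sublevel sets, is not considered.

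Section 2 fixes the definitions and section 3 constructs $k$. Subdifferentials and slopes are treated in section 4, and streams in section 5.

## 2 Subdifferentials and conditioning

Throughout, $(X,d)$ is a metric space, $f:X\to\mathbb R\cup\{\infty\}$ has a finite infimum $m$, and $S$ is its set of minimizers. We write $U(x,t)$ and $B(x,t)$ for the open and closed balls, $d_C$ for the distance to a nonempty set $C$, and $a_+:=\max(a,0)$.

The function $\varphi:\mathbb R_+\to\mathbb R_+$ is always nondecreasing. Its primitive and its *rounding* are

$$\Phi(t):=\int_0^t\varphi(s)\,ds,\qquad \varphi^\cap(t):=\sup_{0<c<1}(1-c)\varphi(ct).$$

For $t>0$ one has

$$t\varphi^\cap(t)=\sup_{0<\rho<t}\rho\,\varphi(t-\rho)=\sup_{s>0}\,(t-s)_+\,\varphi(s)\le\Phi(t). \tag{1}$$

When $X$ is a Banach space, a *subdifferential* on a class $\mathcal F(X)$ of functions assigns to each $f\in\mathcal F(X)$ and $x\in\operatorname{dom}f$ a set $\partial f(x)\subset X^*$, which contains $0$ when $x$ is a minimizer. We set

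$$\delta(x):=\inf\{\|x^*\|:x^*\in\partial f(x)\},$$

with $\delta(x)=\infty$ when there is no subgradient at $x$. The next two notions are those of [7, Definitions 3.1 and 3.2].

**Definition 2.1** *The subdifferential is variational if the following holds for every l.s.c. $f\in\mathcal F(X)$ which is bounded below. Whenever $\alpha,\varepsilon,\lambda,\rho>0$, $\varepsilon<\lambda\rho$ and $f(x)\le m+\varepsilon$, some $w\in B(x,\rho)$ with $f(w)\le f(x)+\alpha$ carries a subgradient of norm at most $\lambda$.*

**Definition 2.2** *The subdifferential is reliable if the following holds for every l.s.c. $f\in\mathcal F(X)$ and every convex Lipschitzian function $j$. Whenever $y\in\operatorname{dom}f$ minimizes $f+j$ and $\varepsilon>0$, there are $w,z\in B(y,\varepsilon)$ with $|f(w)-f(y)|<\varepsilon$ and $0\in\partial f(w)+\partial j(z)+\varepsilon B_{X^*}$.*

In Definition 2.2 it is understood, as in the proof of [7, Lemma 3.3], that the subgradients of $\lambda\|\cdot-y\|$ have norm at most $\lambda$.

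Suppose $S$ is nonempty. The function $f$ is *nicely behaved* if $\delta(x_n)\to0$ implies $d_S(x_n)\to0$. It is *metrically well-set* if $f(x_n)\to m$ implies $d_S(x_n)\to0$. These properties are measured by the *niceness index* and the *canonical growth function*

$$\eta_f(s):=\inf\{\delta(x):d_S(x)\ge s\},\qquad \gamma_f(s):=\inf\{f(x)-m:d_S(x)\ge s\}.$$

Both are nondecreasing, with values in $[0,\infty]$. By the definitions, $f$ is nicely behaved iff $\eta_f>0$ on $]0,\infty[$, and metrically well-set iff $\gamma_f>0$ on $]0,\infty[$.

## 3 A radial perturbation

The following construction requires neither completeness nor semicontinuity.

**Lemma 3.1** *Let $x\in X$ and $t>0$ satisfy $f(x)-m<\Phi(t)$, and set $p(y):=(t-d(x,y))_+$. There exist $\varepsilon>0$ and a Lipschitzian function $k$ with $0\le k\le k(x)$ such that $g:=f-k$ has the following properties:*

*(a) $g(x)<m$;*

*(b) if $g(y)<m$, then $y\in U(x,t)$, $\varphi(p(y))>2\varepsilon$ and*

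$$k(y)-k(z)\le\big(\varphi(p(y))-2\varepsilon\big)\,d(y,z)\qquad\forall z\in X. \tag{2}$$

PROOF. Choose $\varepsilon>0$ with $f(x)-m<\Phi(t)-2\varepsilon t$, and set

$$\psi:=(\varphi-2\varepsilon)_+,\qquad k(y):=\int_0^{p(y)}\psi(s)\,ds .$$

Then $0\le k\le k(x)$ and $k(x)\ge\Phi(t)-2\varepsilon t$, which gives (a). Since $\psi$ is nonnegative and nondecreasing,

$$k(y)-k(z)\le\psi(p(y))\,(p(y)-p(z))_+\le\psi(p(y))\,d(y,z)$$

for all $y,z$. In particular $k$ is Lipschitzian with rate $\psi(t)$. If $g(y)<m$, then $k(y)>0$, so $p(y)>0$ and $\psi(p(y))>0$. This gives (b). $\square$

We recall the weak form of Ekeland's principle with its classical proof [5], so that no step is left to a citation.

**Lemma 3.2** *Let $X$ be complete, let $g$ be l.s.c., bounded below and finite at $x$, and let $\varepsilon>0$. There is $y\in X$ such that $g(y)\le g(x)$ and $g(y)\le g(z)+\varepsilon d(y,z)$ for all $z\in X$.*

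PROOF. For $w\in\operatorname{dom}g$ let $T(w):=\{z:g(z)+\varepsilon d(w,z)\le g(w)\}$. This set is closed, contains $w$, and contains $T(z)$ for each of its points $z$. Starting from $x_0:=x$, choose $x_{n+1}\in T(x_n)$ with $g(x_{n+1})\le\inf g(T(x_n))+2^{-n}$. Every $z\in T(x_{n+1})$ satisfies $\varepsilon d(x_{n+1},z)\le2^{-n}$. Hence the nested sets $T(x_n)$ have exactly one common point $y$. Then $y\in T(x)$ and $T(y)=\{y\}$, which give the two assertions. $\square$

**Proposition 3.3** *Let $X$ be complete, let $f$ be l.s.c., and suppose $f(x)-m<\Phi(t)$. There exist $y\in U(x,t)$ and $\lambda$ with $0<\lambda<\varphi(t-d(x,y))$ such that $f(y)\le f(x)$ and $y$ minimizes $f+\lambda d(y,\cdot)$ on $X$.*

PROOF. Take $\varepsilon,k,g$ from Lemma 3.1 and then $y$ from Lemma 3.2. As $g(y)\le g(x)<m$, assertion (b) of Lemma 3.1 applies. With $\lambda:=\varphi(p(y))-\varepsilon$ we get, for all $z$,

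$$f(y)\le f(z)+k(y)-k(z)+\varepsilon d(y,z)\le f(z)+\lambda d(y,z).$$

Finally $f(y)=g(y)+k(y)\le g(x)+k(x)=f(x)$. $\square$

## 4 Conditioning from subdifferential estimates

Assertion (a) below with $C=S$, together with Corollary 4.2, is the whole of [7, Theorem 9.1]. Assertion (b) is the sharper estimate in the line of [3], [1].

**Theorem 4.1** *Let $X$ be a Banach space, let $f\in\mathcal F(X)$ be l.s.c. with finite infimum $m$, and let $C\subset X$ be nonempty. Suppose that for some $r\in[0,\infty]$ and some nondecreasing $\varphi:\mathbb R_+\to\mathbb R_+$*

$$\delta(w)\ge\varphi(d_C(w))\qquad\text{whenever }0<d_C(w)<r. \tag{3}$$

*Let $x\in X$ satisfy $t:=d_C(x)\le r/2$.*

*(a) If $\partial$ is variational, then $f(x)-m\ge t\varphi^\cap(t)$.*

*(b) If $\partial$ is reliable, then $f(x)-m\ge\Phi(t)$.*

PROOF. We may assume $t>0$ and $f(x)<\infty$. For $w\in U(x,t)$ we have $0<t-d(x,w)\le d_C(w)<2t\le r$. Thus

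$$\delta(w)\ge\varphi(t-d(x,w))\qquad\forall w\in U(x,t). \tag{4}$$

(a) Let $0<\rho<t$ and $\lambda>(f(x)-m)/\rho$. Definition 2.1, with any $\varepsilon\in\,]f(x)-m,\lambda\rho[$, gives $w\in B(x,\rho)$ with $\delta(w)\le\lambda$. By (4), $\varphi(t-\rho)\le\lambda$. Hence $\rho\varphi(t-\rho)\le f(x)-m$, and we conclude by (1).

(b) Replacing $\varphi(s)$ by its left limit for each $s>0$ preserves $\Phi$ and (4), so we may assume that $\varphi$ is l.s.c. If $f(x)-m<\Phi(t)$, take $y$ and $\lambda$ from Proposition 3.3. Reliability, with $j=\lambda\|\cdot-y\|$, gives a sequence $w_n\to y$ with $\limsup_n\delta(w_n)\le\lambda$. But (4) gives

$$\liminf_n\delta(w_n)\ge\varphi(t-d(x,y))>\lambda,$$

a contradiction. $\square$

By (1), the conclusion of (b) implies that of (a). So one does not have to show first that a reliable subdifferential is variational.

**Corollary 4.2** *Let $X$ be a Banach space and let $f\in\mathcal F(X)$ be l.s.c., with $m$ finite and $S$ nonempty. For $s>0$ one has $\gamma_f(s)/s\ge\eta_f^\cap(s)$ if $\partial$ is variational, and $\gamma_f(s)\ge\int_0^s\eta_f$ if $\partial$ is reliable. In either case, if $f$ is nicely behaved, then it is metrically well-set.*

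PROOF. Apply the theorem with $C=S$, $r=\infty$ and $\varphi=\min(\eta_f,n)$. Both lower bounds are nondecreasing in $t$, by (1). Taking the infimum over $\{x:d_S(x)\ge s\}$ and then the supremum over $n$ gives the inequalities. Each of them implies $\gamma_f(s)\ge\frac s2\eta_f(\frac s2)$, whence the last assertion. $\square$

The metric estimate for which [3] and [1] use a change of metric follows in the same way. Recall that the *strong slope* of $f$ at $y\in\operatorname{dom} f$ is

$$|\nabla f|(y):=\limsup_{z\to y,\ z\ne y}\frac{(f(y)-f(z))_+}{d(y,z)},$$

with value $0$ at an isolated point.

**Corollary 4.3** *Let $X$ be a complete metric space, let $f$ be l.s.c., and let $a\in\mathbb R$ be such that $C:=[f\le a]$ is nonempty. Let $x\in\operatorname{dom}f\setminus C$ and $t:=d_C(x)$. If $|\nabla f|(y)\ge\varphi(d_C(y))$ for every $y\in U(x,t)$ with $f(y)\le f(x)$, then $f(x)-a\ge\Phi(t)$. Here $f$ need not be bounded below.*

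PROOF. Otherwise, apply Proposition 3.3 to $\max(f,a)$. This function has infimum $a$ and coincides with $f$ on the open set $U(x,t)$. We get $y\in U(x,t)$ with $f(y)\le f(x)$ and

$$|\nabla f|(y)\le\lambda<\varphi(t-d(x,y))\le\varphi(d_C(y)),$$

a contradiction. $\square$

For $\varphi(t)=t$, the two bounds of Theorem 4.1 are $t^2/4$ and $t^2/2$. The next example shows that this difference is due to the hypotheses.

**Example 4.4** Let $X=\mathbb R$ and $C=\{0\}$, and let $\varphi$ be positive on $]0,\infty[$. Set $f(x):=|x|\varphi^\cap(|x|)$. By (1), $f$ is finite, even and convex, with $m=0$ and $S=C$. On the class $\{f\}$ define

$$\partial f(0):=\{0\},\qquad \partial f(x):=\{\operatorname{sign}(x)\,\varphi(|x|)\}\quad\text{for }x\ne0 .$$

This subdifferential is variational. Indeed, suppose $f(x)<\lambda\rho$ and let $w$ be the point of $B(x,\rho)$ nearest to $0$. Then $f(w)\le f(x)$, and either $w=0$ or $\rho\,\delta(w)=\rho\varphi(|x|-\rho)\le f(x)<\lambda\rho$. Condition (3) holds with $r=\infty$, and (a) is an equality at every point.

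When $\varphi$ is left continuous, (b) is an equality for $f=\Phi(|\cdot|)$ and the subdifferential of convex analysis.

## 5 Conditioning along streams

In this section $X$ need not be complete and $f$ need not be l.s.c. Fix a nonempty set $C\subset X$.

**Definition 5.1** *A $\varphi$-curve from $x$ is a continuous map $u:\mathbb R_+\to X$ with $u(0)=x$ and $f\circ u$ continuous, such that for each $\tau$ outside a countable set $D$ the lower speed*

$$v(\tau):=\liminf_{s\searrow0}\frac{d(u(\tau+s),u(\tau))}{s}$$

*is finite and satisfies*

$$v(\tau)\ge\varphi(d_C(u(\tau))),\qquad \liminf_{s\searrow0}\frac{f(u(\tau))-f(u(\tau+s))}{s}\ge v(\tau)\,\varphi(d_C(u(\tau))). \tag{5}$$

*A $\varphi$-stream is a map $h:\mathbb R_+\times X\to X$ such that $h(\cdot,x)$ is a $\varphi$-curve from $x$ for each $x$.*

This is the notion of [7], except that $D$ may depend on $x$ and that the finiteness of $v$ is made explicit. Finiteness is not spelled out in [7], but Example 5.3 shows that [7, Theorem 9.4] is false without it.

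In the next proof, the last time at which a level is reached plays the role of Ekeland's point. The choice of a level which avoids the exceptional times comes from the classical proof of Zygmund's lemma (see [9]).

**Theorem 5.2** *Let $m$ be finite. If there is a $\varphi$-curve from $x$, then $f(x)-m\ge\Phi(d_C(x))$. In particular, if $\zeta:\mathbb R_+\to\mathbb R_+$ is nondecreasing and a $c\zeta$-stream exists for each $c\in\,]0,1[$, then*

$$f(x)-m\ge\int_0^{d_C(x)}\zeta(s)\,ds\qquad\forall x\in X.$$

PROOF. Let $u$ be the curve and let $t:=d_C(x)$. Suppose $f(x)-m<\Phi(t)$, and take $\varepsilon,p,k,g$ from Lemma 3.1. The function

$$H(\tau):=g(u(\tau))+\varepsilon^2\tau$$

is continuous, tends to $\infty$, and satisfies $H(0)<m$. Choose $\ell\in\,]H(0),m[$ outside the countable set $H(D)$, and let $\tau$ be the largest number with $H(\tau)\le\ell$. Then $H(\tau)=\ell$, so $\tau\notin D$.

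The point $y:=u(\tau)$ satisfies $g(y)<m$. By Lemma 3.1, $b:=\varphi(p(y))>2\varepsilon$. Since $p\le d_C$, we also have $\varphi(d_C(y))\ge b$. For $s>0$, the inequality $H(\tau)<H(\tau+s)$ and (2) give

$$f(y)-f(u(\tau+s))\le(b-2\varepsilon)\,d(y,u(\tau+s))+\varepsilon^2s .$$

Divide by $s$ and take lower limits. The second inequality of (5) yields $b\,v(\tau)\le(b-2\varepsilon)v(\tau)+\varepsilon^2$, that is, $v(\tau)\le\varepsilon/2$. The first yields $v(\tau)\ge b>2\varepsilon$, a contradiction.

For the last assertion, take $\varphi=c\zeta$ and let $c\to1$. $\square$

**Example 5.3** Let $K\subset[0,1]$ be the ternary Cantor set and $\kappa$ the Cantor function. For $\sigma\in[0,1]$ set

$$q(\sigma):=\int_0^\sigma d_K(s)^{-1/4}\,ds,\qquad e:=q+\kappa .$$

The integral is finite because $\sum_n2^n3^{-3n/4}<\infty$. The right derivative of $q$ is finite and at least $1$ outside $K$. It is infinite on $K\setminus\{1\}$, since there $q(\sigma+s)-q(\sigma)\ge s^{3/4}$ for small $s>0$. As $\kappa$ is nondecreasing and locally constant outside $K$, the functions $e$ and $q$ have the same right derivative at every point of $[0,1[$. Pairs of this kind go back to Hahn and Ruziewicz.

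The map $e$ is a homeomorphism of $[0,1]$ onto $X:=[0,e(1)]$. Define

$$C:=\{e(1)\},\qquad f(e(\sigma)):=q(1)-q(\sigma),\qquad h(\tau,e(\sigma)):=e(\min(\sigma+\tau,1)).$$

Let $\zeta(0)=0$ and $\zeta=1$ on $]0,\infty[$. Then $f$ is continuous, $m=0$ and $S=C$. If infinite speeds are admitted, every curve $h(\cdot,x)$ satisfies (5) at all times, with $\varphi=c\zeta$ for any $c\in\,]0,1]$. Nevertheless

$$f(0)-m=q(1)<q(1)+1=\int_0^{d_C(0)}\zeta(s)\,ds .$$
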